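# Singular Initial Conditions in Low-Complexity Control under Non-Invex Output Constraints Need Not Have Measure Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the model-free controller of Mehdifar, Lindemann, Bechlioulis and Dimarogonas without its invexity assumption, so that the boundary of the consolidating constraint may cross saddles and local minima. Assuming that the crossings are nondegenerate, we ask whether the initial conditions from which the closed loop breaks down form a null set. First, we prove that they do for relative degree one, and for the double integrator at minima with strictly diagonally dominant Hessian. Next, we give counterexamples for every relative degree $r\ge2$. In them, the closed loop follows an inelastic billiard in a cube, and an attracting billiard orbit pulls an open set of solutions into the critical point in finite time, with unbounded input. This happens for all sufficiently large values of the first control gain and persists under small matched disturbances. For a circular annulus and a suitable linear plant, more than 90% of the initial conditions in small balls about the origin fail. For suitable three-dimensional rings and funnel widths, an open set fails for mechanical systems whose inertia matrix is arbitrarily close to the identity.

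## I. Introduction

Funnel control [2] and low-complexity prescribed performance control [3] enforce time-varying output bounds without a plant model. Building on [4], the authors of [1] extended this approach to coupled constraints. They merge all constraints into one smooth function $\alpha$, keep $\alpha$ above a prescribed bound by a gradient law, and carry that law through the higher-order dynamics by a cascade of intermediate funnels. The same cascade is used for hard and soft constraints in [5].

The guarantee in [1] assumes invexity: every critical point of $\alpha$ is a global maximizer. This excludes sets with holes. For an annulus and an ideal double integrator, [1, Sec. III-D] argues informally that the controller still works. The unwanted critical point is repelling, so failure should be confined to a set of measure zero, and small disturbances should prevent it.

There is good precedent for this reasoning. Gradient flows of navigation functions avoid saddles from almost every initial condition [6]. The property carries over to damped mechanical systems [7] and to adaptive backstepping for uncertain second-order robots [8]. Those results concern convergence to equilibria in infinite time. They do not apply to [1], where the vector field becomes unbounded at a finite time, and we know of no earlier analysis of this singularity.

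In this paper, we ask whether the reasoning is valid for the uncertain plants for which the controller was designed. For nondegenerate crossings, we prove that it is valid at relative degree one, and we prove the measure-zero statement of [1] for its double integrator example (Theorem 1). For higher relative degree it is false in general. Theorem 2 gives a criterion, for linear chains and large first gain, under which an open set of solutions runs into the critical point. Section IV verifies the criterion at a strict local minimum and at a saddle. These results do not contradict the theorems of [1], which assume invexity.

Our proofs use several known ideas. The continuation estimate for the cascade comes from [3], [1], and the cone argument for relative degree one is standard in hyperbolic dynamics. Inelastic impact laws, and the derivation of impact laws from stiff damped walls, are classical [9], [10]. The new observation is that the cascade produces such impacts at a crossing, and that they can trap solutions at a point which the gradient law alone avoids almost surely.

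**Notations:** $\mathcal I_i^j=\{i,\dots,j\}$. The symbols $\nabla$ and $\nabla^2$ refer to derivatives in $x_1$. Subscripts on $x$, $s$ and $\hat e$ label blocks in $\mathbb R^n$, and subscripts on $z$, $p$, $q$, $\lambda$ and $\delta$ label entries. The $j$-th column of $R$ is $R_j$. The letter $C$ denotes positive constants that may change from line to line.

## II. Problem Formulation

Consider the plants of [1],

$$\dot x_i=f_i(t,\bar x_i)+G_i(t,\bar x_i)x_{i+1},\quad i\in\mathcal I_1^r,\qquad x_{r+1}:=u, \tag{1}$$

where $x_i\in\mathbb R^n$, $\bar x_i=(x_1,\dots,x_i)$ and $x=\bar x_r$.

**Assumption 1.** The maps $f_i,G_i$ are piecewise continuous in $t$ and locally Lipschitz in $\bar x_i$, uniformly on bounded time intervals. Moreover, $G_i+G_i^\top\succeq2gI$ for some $g>0$.

Output constraints $\psi_l(t,x_1)>0$ are merged into

$$\alpha=-\frac1\nu\ln\sum_l\exp(-\nu\psi_l),\qquad e(t,x_1):=\alpha(t,x_1)-\rho_\alpha(t),$$

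where $\nu>0$ and $\rho_\alpha$ is a designed lower bound. The consolidating constraint is $e>0$.

**Assumption 2.** The functions $e$ and $\nabla e$ are $C^1$, and $\{(t,x_1):0\le t\le T,\ e\ge0\}$ is compact for every $T$.

The controller of [1] is $u=s_r$, where

$$s_1=\gamma(e)\nabla e,\qquad \gamma(e)=\frac{k_1}{e}\ln\frac{\upsilon}{e}, \tag{2}$$

$$\hat e_i=\Theta_i^{-1}(x_i-s_{i-1}),\qquad s_i=-k_i\Theta_i^{-1}\phi(\hat e_i),\qquad i\in\mathcal I_2^r. \tag{3}$$

Here $k_i,\upsilon>0$, and the $\Theta_i(t)$ are $C^1$ positive diagonal matrices of funnel widths. The odd, strictly increasing function $\phi(y)=\frac{2}{1-y^2}\ln\frac{1+y}{1-y}$ acts entrywise.

The closed loop is defined where $e>0$ and all $\|\hat e_i\|_\infty<1$. For a fixed design, each initial state in this domain has a unique maximal solution on an interval $[0,t_{\max})$.

**Definition 1.** The *singular set* $\mathcal S$ consists of the initial states with $t_{\max}<\infty$. A *crossing* is a point $(t^*,x^*)$ at which $e=0$ and $\nabla e=0$. It is *nondegenerate* if $e$ is $C^3$ near it, $c:=-\partial_te(t^*,x^*)\ne0$, and $H:=\nabla^2e(t^*,x^*)$ is invertible.

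Solutions starting outside $\mathcal S$ satisfy the consolidating constraint for all time. We replace invexity by the following condition, which says that the boundary $e=0$ overtakes only saddles and local minima.

**Assumption 3.** Every crossing is nondegenerate, and $H$ has a positive eigenvalue whenever $c>0$.

**Objective:** Decide whether Assumptions 1–3 imply that $\mathcal S$ has Lebesgue measure zero.

## III. Main Results

We first identify cases in which the answer is positive. We then introduce the billiard that governs higher relative degree and state the criterion for failure. Throughout, $\tau:=t^*-t$.

### A. Singular Sets of Measure Zero

**Lemma 1.** Under Assumptions 1–3, every solution with $t_{\max}<\infty$ ends at a crossing with $c>0$. More precisely, $t_{\max}=t^*$ and $\|x_1(t)-x^*\|=O(\tau)$.

*Proof:* See Appendix A.

**Theorem 1.** Under Assumptions 1–3, $\mathcal S$ has measure zero in each of the following cases.

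(a) $r=1$. In this case the Hausdorff dimension of $\mathcal S$ is at most the largest number of negative eigenvalues of $H$ at a crossing with $c>0$.

(b) The plant is $\dot x_1=x_2$, $\dot x_2=u+d(t)$, and $H_{jj}>\sum_{l\ne j}|H_{jl}|$ for all $j$ at every crossing with $c>0$.

*Proof:* See Appendix B.

### B. The Billiard at a Crossing

Let $r\ge2$ and consider the chain

$$\dot x_i=G_ix_{i+1},\qquad i\in\mathcal I_1^r, \tag{4}$$

with constant matrices satisfying Assumption 1.

**Assumption 4.** The point $(t^*,0)$ is a nondegenerate crossing with $t^*>0$, and $e$ is $C^3$ near $[0,t^*]\times\{0\}$. For $0\le t<t^*$, we have $\nabla e(t,0)=0$ and $e(t,0)>0$.

Then $c>0$, and $x\equiv0$ is a solution that ends at $t^*$. Put $\Theta_*=\Theta_2(t^*)$ and

$$M=-\Theta_*^{-1}HG_1G_2,\qquad D=\operatorname{diag}(M_{11},\dots,M_{nn}),\qquad R=MD^{-1}. \tag{5}$$

We consider the case in which every $M_{jj}$ is positive.

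The following picture motivates the next definition and is made precise in Appendix C. The vector $z=-\hat e_2$ moves in the cube $[-1,1]^n$. In the time variable $\ln(1/\tau)$, the barrier $\phi$ acts only in a very thin layer along the facets. Between contacts, $z$ moves on straight lines, and its velocity $p$ increases by its displacement. Contact with a facet $z_j=\pm1$ changes $p$ in the direction $R_j$ until $p_j=0$.

**Definition 2.** An *impact* is a pair $(z,p)\in[-1,1]^n\times\mathbb R^n$ with a *struck index* $j$ such that $|z_j|=1$, $z_jp_j>0$, and one of the following holds:

- no other entry of $z$ has modulus one (a *facet impact*);
- exactly one other entry $z_i$ has modulus one, and $p_i=0$ (an *edge impact* with *trailing index* $i$).

Let $q=p-p_jR_j$, so that $q_j=0$. The impact is *regular* if:

1. $q\ne0$, and $z_iq_i<0$ in the case of an edge impact;
2. at the last point $z+\ell q$ of the ray $z+\mathbb R_{\ge0}q$ in the cube, exactly one entry other than the $j$-th has modulus one.

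The successor of a regular impact is the edge impact

$$F(z,p)=\big(z+\ell q,\ (1+\ell)q\big).$$

Impacts with given indices and signs form an open subset of an affine space. We give the set of all impacts the topology of the disjoint union of these pieces. The regular impacts then form an open set on which $F$ is smooth.

**Definition 3.** A *trap* is a compact set $\mathcal K$ of regular impacts with $F(\mathcal K)\subset\operatorname{int}\mathcal K$. A point $z$ in the relative interior of a facet is *captured* if $(z,z)$ lies in the interior of a trap.

Finite unions of traps are traps. By compactness, a trap remains one under small changes of the off-diagonal entries of $R$.

A point $z$ is captured if the orbit of $(z,z)$ is regular and converges to an exponentially stable periodic orbit of regular impacts. Indeed, small balls in adapted norms about the periodic orbit form a trap. One then adds small compact neighborhoods of the finitely many earlier iterates, chosen in reverse order.

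### C. Singular Sets with Nonempty Interior

**Theorem 2.** Consider (4) with $r\ge2$ under Assumptions 1, 2 and 4, and suppose that $M$ has positive diagonal. Let $\mathcal C$ be a nonempty compact set of captured points. Then there is $k^*$ such that the following statements hold for all $k_1\ge k^*$ and all $k_2,\dots,k_r,\upsilon>0$.

(i) For the closed loop linearized at $x\equiv0$, with initial state $\xi$, the limit $L\xi:=\Theta_*^{-1}H\lim_{t\to t^*}x_1(t)$ exists. The linear map $L:\mathbb R^{nr}\to\mathbb R^n$ is onto.

(ii) Let $E$ be a compact set of unit vectors with $LE\subset\mathbb R_{>0}\,\mathcal C$. Then $\varrho E\subset\operatorname{int}\mathcal S$ for all sufficiently small $\varrho>0$. The corresponding solutions end at $t^*$, with $x_1\to0$, $e\to0$ and $u$ unbounded. In particular, $\mathcal S$ has nonempty interior.

(iii) Each initial state in (ii) has a neighborhood that remains singular when terms $f_2,\dots,f_r$ are added to (4), provided that they satisfy Assumption 1 and have sufficiently small supremum norm.

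*Proof:* See Appendix C.

**Remark 1.** The criterion involves only $H$, $G_1G_2$ and $\Theta_*$, so the later stages of the cascade cannot remove the failure. On the other hand, we give no lower bound on the volume of $\mathcal S$. The theorem rules out an almost-everywhere guarantee, but it does not say how often failure occurs in practice.

## IV. Examples

We give two examples, both verified by exact calculation. The first uses the annulus of [1], and the second uses a mechanical plant. Both satisfy Assumptions 1–4, and their constraints are feasible at all times. We take $\nu\ge1$.

### A. A Local Minimum: The Annulus

Let $n=2$ and impose $\underline\rho(t)<\|x_1\|^2<16$. Then

$$\nabla\alpha=2\tanh\!\Big(\nu\big(\tfrac12(\underline\rho+16)-\|x_1\|^2\big)\Big)\,x_1.$$

Consider either of the following scenarios, which use the two designs of $\rho_\alpha$ in [1, Sec. III-C].

- *Fixed annulus:* $\underline\rho=9$, and $\rho_\alpha(t)=\rho_0\max(0,1-t/T)^{1/(1-\beta)}$ with $T>0$, $\beta\in(0,1)$ and $\rho_0<\alpha(0,0)$.
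- *Opening hole:* $\underline\rho(t)=9-10\exp(-t)$ and $\rho_\alpha\equiv0$.

The critical points are a circle of global maximizers, on which $e>0$, and a strict local minimum at the origin. There is exactly one crossing. It occurs at the origin, and $H$ is a positive multiple of $I$. By Theorem 1, $\mathcal S$ is null for all first-order plants and for the ideal double integrator.

**Corollary 1.** In either scenario, let $r\ge2$, let each $\Theta_i(t)$ be a multiple of $I$, and take (4) with

$$G_1=G_2=\begin{pmatrix}1&-3\\3&1\end{pmatrix},\qquad G_i=I\quad(i\ge3).$$

For every sufficiently large $k_1$, the set $\mathcal S$ contains more than 90% of the volume of every sufficiently small ball centered at the origin of $\mathbb R^{2r}$.

*Proof:* Every $G_i$ has symmetric part $I$. Moreover,

$$-G_1G_2=\begin{pmatrix}8&6\\-6&8\end{pmatrix},\qquad R=\begin{pmatrix}1&3/4\\-3/4&1\end{pmatrix},$$

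so $F$ commutes with quarter turns. For $P>0$, the impact $((1,1),(0,P))$ is regular, with successor $((-1,1),(-\frac34P-2,0))$. Up to a quarter turn, this is the map $P\mapsto\frac34P+2$. The orbit with $P=8$ is therefore exponentially stable and attracts all these impacts.

For $-\frac34<y<1$, the impact $z=p=(1,y)$ has $q=(0,y+\frac34)$, and its successor has the above form. These points and their quarter turns are thus captured. Their directions fill the fraction

$$\frac12+\frac2\pi\arctan\frac34>0.909$$

of the circle. Let $\mathcal C$ be a compact subset that fills more than $0.905$.

The linearized closed loop commutes with simultaneous rotations of all the $x_i$. Hence the direction of $L\xi$ is uniformly distributed when $\xi$ is uniform on the unit sphere. We can therefore choose $E$ in Theorem 2 with normalized measure greater than $0.9$. ∎

### B. A Saddle: A Mechanical System in a Ring

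Let $n=3$, $r=2$ and $G_1=I$. For small $\zeta>0$, put

$$G_2=\begin{pmatrix}1&0&\zeta\\0&1&-\zeta\\\zeta&-\zeta&1\end{pmatrix},\qquad \Gamma=\begin{pmatrix}18&18&-3\\18&9&-15\\-3&-15&-23\end{pmatrix},\qquad \Delta=\operatorname{diag}\big(1,1,\tfrac38\zeta\big).$$

The plant is $G_2^{-1}\ddot x_1=u$, with a symmetric positive definite inertia matrix within $O(\zeta)$ of $I$. Let $\Theta_2(t)$ be a scalar multiple of $\Delta$.

The leading principal minors of $\Gamma$ are $18$, $-162$ and $1215$. Hence $-\Delta\Gamma\Delta=a_1a_1^\top+a_2a_2^\top-a_3a_3^\top$ for some independent vectors $a_l$. Impose the two funnel constraints

$$9<h_1:=(a_1^\top x_1)^2+(a_2^\top x_1)^2<16,\qquad -1<h_2:=\mu\,a_3^\top x_1<1.$$

Then $\exp(-\nu\alpha)=\varphi_1(h_1)+\varphi_2(h_2)$, where

$$\varphi_1(h)=2\exp(-3.5\nu)\cosh\big(\nu(h-12.5)\big),\qquad \varphi_2(h)=2\exp(-\nu)\cosh(\nu h).$$

The critical points of $\alpha$ are the origin and an ellipse of global maximizers, on which $\alpha>0$. Choose $\mu^2=2|\varphi_1'(0)|/\varphi_2''(0)$. The Hessian of $\alpha$ at the origin is then a positive multiple of $-\Delta\Gamma\Delta$, so the origin is a saddle. Take $\rho_\alpha$ as for the fixed annulus.

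**Corollary 2.** For every sufficiently small $\zeta>0$ and every sufficiently large $k_1$ (depending on $\zeta$), this closed loop has a singular set with nonempty interior. The same holds in the presence of any sufficiently small piecewise continuous force disturbance.

*Proof:* The matrix $M$ is a positive multiple of $\Gamma\Delta G_2$. The first two columns of this product are those of $\Gamma$ up to $O(\zeta^2)$, and the third is $\frac\zeta8(-9,27,27)^\top$. Thus $M$ has positive diagonal, and as $\zeta\to0$,

$$R\to R^0=\begin{pmatrix}1&2&-1/3\\1&1&1\\-1/6&-5/3&1\end{pmatrix}.$$

By Theorem 2 and the persistence of traps, it suffices to find a captured point for $R^0$. For every $y\in(-1,1)$, the following are consecutive regular impacts.

| $z$ | direction of $p$ | struck facet |
|---|---|---|
| $(1,\ y,\ -1)$ | $(2,3,0)$ | $z_1=1$ |
| $(1,\ 1,\ -\frac{2+y}3)$ | $(0,3,1)$ | $z_2=1$ |
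| $(-\frac{2+y}3,\ 1,\ 1)$ | $(-1,0,1)$ | $z_3=1$ |
| $(-1,\ \frac{1+y}2,\ 1)$ | $(-2,-3,0)$ | $z_1=-1$ |

Since $F$ is odd, we may use $-F^3$ as a return map on impacts $((1,y,-1),(p_1,p_2,0))$ near the first row. Up to a positive factor, it acts on $(p_1,p_2)$ by

$$W=\begin{pmatrix}-3/2&13/9\\-3/2&5/3\end{pmatrix}.$$

The eigenvalues of $W$ are $2/3$, with eigenvector $(2,3)$, and $-1/2$. The return map is triangular in direction, position and speed:

- The direction evolves on its own, with multiplier $-3/4$ at $(2,3)$.
- For that direction, the position obeys $y\mapsto-(1+y)/2$.
- Each flight adds to $q$ a displacement that does not depend on the speed. Hence the speed obeys an affine map with slope $2/3$ and a positive constant term depending on $y$.

There is therefore an exponentially stable periodic orbit with $y=-1/3$, and it attracts every impact in the table. Finally, $z=p=(\frac13,1,0)$ gives $q=\frac53(-1,0,1)$. Its successor is the third row with $y=0$, so $z$ is captured. ∎

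**Remark 2.** The rule $p\mapsto p-p_jR_j$ is the residual update of the Gauss–Seidel method for $M$, and this method converges in both examples. For the ideal double integrator, $M$ is a row scaling of the symmetric matrix $-H$. By the Ostrowski–Reich theorem [11], the method converges for a nonsingular symmetric matrix with positive diagonal only if that matrix is positive definite. This indicates why our construction needs inertial coupling. It does not prove that $\mathcal S$ is null for the ideal double integrator at every saddle, and we leave that case open.

## V. Conclusions

At relative degree one, nondegenerate crossings of saddles and local minima cost the controller of [1] only a null set of initial conditions. This property need not survive the cascade of intermediate funnels. For suitable plants and constraints and large first gain, an open set of solutions breaks down in finite time, even when the plant is arbitrarily close to a double integrator. An almost-everywhere guarantee for non-invex constraints must therefore restrict the plants, constraints or tuning further, or modify the controller.

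## Appendix A: Proof of Lemma 1

*Step 1 (continuation).* Under Assumptions 1 and 2 alone, a solution on a bounded interval $[0,t_1)$ with $\inf e>0$ extends beyond $t_1$.

Indeed, $x_1$, $s_1$, $x_2$ and $\dot s_1$ are bounded. Suppose that $\bar x_i$ and $\dot s_{i-1}$ are bounded, and let $V_i=\frac12\sum_j\ln^2\frac{1+\hat e_{i,j}}{1-\hat e_{i,j}}$. Since $x_{i+1}-s_i$ is bounded,

$$\dot V_i=-k_i^{-1}s_i^\top\big(G_is_i+O(1)\big)\le k_i^{-1}\|s_i\|\,(C-g\|s_i\|).$$

The right side is bounded above, so $V_i$ is bounded. Thus $\hat e_i$ stays in a compact subset of $(-1,1)^n$, and $s_i$, $x_{i+1}$ and $\dot s_i$ are bounded. By induction, the solution stays in a compact subset of the domain, so it extends.

*Step 2 (convergence).* Let $t^*:=t_{\max}<\infty$. Along the solution,

$$\dot x_1=\gamma G_1\nabla e+O(1),\qquad \dot e=\gamma\,\nabla e^\top G_1\nabla e+O(1).$$

Since $\gamma$ is bounded below, so is $\dot e$. Hence $e$ has a limit at $t^*$, which is zero by Step 1. Near $t^*$ we have $\gamma>0$, and integration gives

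$$e(t)+g\int_t^{t^*}\gamma\|\nabla e\|^2\le C\tau. \tag{6}$$

It follows that $\tau\gamma\to\infty$, and then that $\liminf\|\nabla e\|=0$. So some limit point $x^*$ of $x_1$ gives a crossing $(t^*,x^*)$.

Fix a small $a>0$. On the shell $a\le\|x_1-x^*\|\le2a$, the norm $\|\nabla e\|$ is bounded away from zero for $t$ near $t^*$. There, $\|\dot x_1\|\le C\gamma\|\nabla e\|^2$. By (6), the shell is traversed only finitely often, and so $x_1\to x^*$. Finally, $\dot e\ge\partial_te-C\|\nabla e\|=-c+o(1)$. Since $e$ is positive and tends to zero, $c<0$ is impossible.

*Step 3 (rate).* Put $y=x_1-x^*$ and $Q=y^\top Hy$. From $\nabla e=Hy+O(\tau+\|y\|^2)$ we obtain

$$\dot Q\ge2\gamma\big(g\|Hy\|^2-C\|y\|(\tau+\|y\|^2)\big)-C\|y\|.$$

Since $\tau\gamma\to\infty$, there are $N,g_0>0$ such that, near $t^*$, the condition $\|y\|\ge N\tau$ implies

$$\dot Q\ge g_0\gamma\|y\|^2\ge2|Q|/\tau,\qquad \Big|\frac d{dt}\|y\|^2\Big|\le C\dot Q. \tag{7}$$

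In particular, both $Q$ and $Q/\tau^2$ are nondecreasing whenever $|Q|>\|H\|N^2\tau^2$. This bounds $Q/\tau^2$ below. If $Q>\|H\|N^2\tau^2$ held at some time near $t^*$, then $Q$ would keep increasing, contradicting $Q\to0$. Hence $Q=O(\tau^2)$.

If $\|y(t)\|>N\tau$, let $t'\le t^*$ be the first later time with $\|y(t')\|\le N(t^*-t')$. By (7),

$$\|y(t)\|^2\le\|y(t')\|^2+C\big(Q(t')-Q(t)\big)=O(\tau^2).\qquad∎$$

## Appendix B: Proof of Theorem 1

The map $(e,\nabla e)$ has invertible Jacobian at each crossing, so there are countably many crossings. Fix one with $c>0$, an integer $N$, and a rational $t_0<t^*$ sufficiently close to $t^*$. Let $Z$ be the Borel set of states at time $t_0$ of those solutions that exist on $[0,t^*)$ and satisfy $\|x_1-x^*\|\le N\tau$ on $[t_0,t^*)$.

By Lemma 1, $\mathcal S$ is a countable union of preimages of such sets under the flow from time $0$ to $t_0$. This flow is locally bi-Lipschitz, so it suffices to prove the assertions for $Z$.

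On the ball $\|x_1-x^*\|\le N\tau$, we have $e=c\tau+O(\tau^2)$ and $\nabla e=O(\tau)$. Put $K=\gamma(c\tau)$, which tends to infinity. Then $\gamma(e)/K\to1$ and $d\gamma/de=O(K/\tau)$. Uniformly on the ball, $s_1=o(K)$ and $\partial s_1/\partial x_1=K(H+o(1))$. For two solutions through $Z$, the difference $\delta=x_1-\tilde x_1$ therefore satisfies

$$s_1-\tilde s_1=K\big(H+o(1)\big)\delta,\qquad \delta\to0\ \text{ as } t\to t^*. \tag{8}$$

**Case (a).** By Assumption 1 and (8), $\dot\delta=K(G_1H+o(1))\delta$. Hence, on $[t_0,t^*)$,

$$\frac d{dt}\,\delta^\top H\delta\ge2K\big(g\|H\delta\|^2-o(1)\|\delta\|^2\big)\ge0.$$

Since $\delta\to0$, we get $\delta^\top H\delta\le0$ at $t_0$. Thus $Z$ is a Lipschitz graph over a subset of the negative spectral subspace of $H$. That subspace has dimension less than $n$ by Assumption 3.

**Case (b).** Suppose that $\delta(t_0)=0$ and $\delta\not\equiv0$ on $[t_0,t^*)$. Then $\|\delta\|_\infty$ attains a positive maximum at an interior time. After exchanging the solutions if necessary, $\delta_j=\|\delta\|_\infty$ at that time for some $j$. The function $\ddot\delta=u-\tilde u$ is continuous, so $\dot\delta_j=0$ and $\ddot\delta_j\le0$ there.

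However, diagonal dominance and (8) give $s_{1,j}>\tilde s_{1,j}$. Since $x_{2,j}=\tilde x_{2,j}$, the control law (3) gives $u_j>\tilde u_j$, a contradiction. So $Z$ contains at most one point for each value of $x_1$, and it is null by Fubini's theorem. ∎

## Appendix C: Proof of Theorem 2

The proof has three phases. We rescale the closed loop, show that a solution which follows a trap once does so forever, and then show that the stated initial conditions reach the trap.

Let $\mathcal K$ be a trap whose interior contains $(z,z)$ for all $z\in\mathcal C$. Choose $T_\pm$ with $0<T_-<\ln(1+\ell)<T_+$ on $\mathcal K$. The matrix $B(t)=\Theta_2(t)^{-1}G_2D^{-1}$ has positive diagonal. Let $\bar B$ bound the moduli of its entries on $[0,t^*]$, and set

$$A=\exp(2T_+),\qquad p_*=2+\max_{\mathcal K}\|p\|,\qquad \Lambda=1+Ap_*(1+A\|R\|),\qquad b=\frac{T_-^2}{64A}.$$

Put $\kappa=k_1/c$. We define $k^*$ by the requirement

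$$\bar BAp_*/\kappa\le b/4. \tag{9}$$

Now fix the design. In Phases I and II we allow terms $f_2,\dots,f_r$ of norm at most one. The estimates are uniform in these terms and in the solution.

**Phase I (rescaling).** Let $\sigma=\ln(\upsilon/(c\tau))$, and let a prime denote $d/d\sigma=\tau\,d/dt$. Define

$$w=\frac{\kappa\sigma}{\tau}\Theta_*^{-1}Hx_1,\qquad p=w+\kappa\sigma\Theta_*^{-1}HG_1x_2,\qquad z=-\hat e_2,\qquad \lambda=\kappa\sigma\tau Ds_2.$$

Since $\dot x_1=G_1x_2$ and $\dot x_2=G_2s_2+O(1)$,

$$w'=p+w/\sigma,\qquad p'=(1+1/\sigma)p-R\lambda+O(\sigma\tau). \tag{10}$$

Suppose that $\sigma$ is large and $(w,p)$ lies in a fixed bounded set. Then $x_1,x_1'=O(\tau/\sigma)$ and $x_2=O(1/\sigma)$. By Assumption 4 and Taylor's formula,

$$\frac{e}{c\tau}-1=O(\tau),\qquad \nabla e-Hx_1=O(\tau^2/\sigma),$$

and the same bounds hold for the $\sigma$-derivatives of these quantities. Since $\gamma(c\tau)=\kappa\sigma/\tau$, we obtain $s_1=\Theta_*w+O(\tau)$ and $s_1'=\Theta_*w'+O(\tau)$. Substituting into $z=\Theta_2^{-1}(s_1-x_2)$ gives

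$$z=w+O(1/\sigma),\qquad z'=p+\frac z\sigma-\frac{B\lambda}{\kappa\sigma}+O(\sigma^{-2}). \tag{11}$$

Suppose that $\|w\|_\infty<2$ at some large $\sigma$. By (11), this persists as long as $\|p\|\le\Lambda$. Meanwhile $e\ge c\tau/2$, so by Step 1 of Appendix A the solution cannot end at a finite $\sigma$ while $\|p\|\le\Lambda$.

Finally, $\lambda_l=\eta_l(\sigma)\phi(z_l)$, where $\eta_l=\kappa k_2M_{ll}\sigma\tau/(\Theta_2)_{ll}$ is positive, exponentially small and decreasing for large $\sigma$. Hence

$$1-|z_l|\ge\sigma^{-4}\quad\Longrightarrow\quad \phi(z_l)=O(\sigma^5),\quad |\lambda_l|\le\sigma^{-2}. \tag{12}$$

**Phase II (one impact and one flight).** Say that the solution *follows $\mathcal K$* at time $\sigma$ if $\|w\|_\infty<2$ and $(z,p)$ agrees with some $(\bar z,\bar p)\in\mathcal K$ in all entries, with the following exceptions. For the struck index, $\bar z_jz_j=1-\sigma^{-4}$. For the trailing index, if there is one,

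$$b/\sigma\le1-\bar z_iz_i\le\sigma^{-1/2},\qquad -\sigma^{-1/2}\le\bar z_ip_i\le-1/\sigma. \tag{13}$$

We claim that a solution which follows $\mathcal K$ at a sufficiently large time $\sigma_a$ does so again at some time in $[\sigma_a+T_-,\sigma_a+T_+]$.

Put $\epsilon=1/\sigma_a$ and $\theta=\sigma-\sigma_a$. Reflecting coordinates conjugates $R$ and $B$ by a sign matrix and preserves all the bounds above. We may therefore assume $\bar z_j=\bar z_i=1$. For an edge impact, regularity then means $R_{ij}>0$.

Let $[0,\theta_1]\subset[0,T_+]$ be the largest interval on which $\|p\|\le\Lambda$, $z_j\ge0$, and $1-|z_l|\ge\sigma^{-4}$ for all $l\ne j$. On this interval $\lambda_j\ge0$. For $l\in\{i,j\}$, put $P_l=p_l+\epsilon$. Equations (10)–(12) give

$$P_l'=(1+\epsilon)P_l-\epsilon-R_{lj}\lambda_j+O(\epsilon^2), \tag{14}$$

$$z_l'=P_l-\epsilon(1-z_l)-\frac{B_{lj}\lambda_j}{\kappa\sigma}+O(\epsilon^2). \tag{15}$$

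In particular, $\hat P:=\exp(-(1+\epsilon)\theta)P_j$ satisfies

$$\hat P'\le-(\epsilon/2+\lambda_j)/A. \tag{16}$$

*Step 1 (there is no rebound).* By (15), $z_j'<0$ whenever $\lambda_j>C/\epsilon$. Since $\eta_j$ decreases and $\lambda_j(0)\le\epsilon^2$, it follows that $\lambda_j=O(1/\epsilon)$.

Suppose that $P_j$ reaches $-\epsilon$. From then on, $P_j\le-\epsilon$ and $z_j'\le-\epsilon/2$. After a further time $2\epsilon^3$, the bound (12) applies to $\lambda_j$. The integral of $\lambda_j$ after the instant at which $P_j=-\epsilon$ is therefore $O(\epsilon^2)$. By (14), in all cases,

$$P_j\ge-C\epsilon\quad\text{on }[0,\theta_1]. \tag{17}$$

*Step 2 (the impulse is bounded).* Integrating (16) and using (17) gives

$$\int_0^{\theta_1}\lambda_j\le Ap_*. \tag{18}$$

Hence $\|p\|<\Lambda$ by (10), and $1-z_j=O(\epsilon)$ by (15) and (17). So neither of the first two conditions defining $\theta_1$ becomes active. Integrating (15), with $z_j(\theta)-z_j(0)\le\epsilon^4$, and using (9), (17) and (18), we find

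$$-C\epsilon\le\int_0^\theta P_j\le b\epsilon/4+O(\epsilon^2). \tag{19}$$

*Step 3 (the previous facet is not touched again).* For an edge impact, (13) gives $P_i(0)\le0$. Since $R_{ij}>0$, equation (14) keeps $P_i\le0$. Then (15), (18) and (9) give

$$z_i\le1-b\epsilon+b\epsilon/4+O(\epsilon^2)<1-\sigma^{-4}.$$

This is where the large gain is used to keep successive impacts separate.

*Step 4 (the flight).* Let $q=\bar p-\bar p_jR_j$. The force $\lambda_j$ cancels in the equation for $v=p-p_jR_j$, which reads $v'=(1+\epsilon)v+O(\epsilon^2)$. Together with (11), (13), (18) and (19), this yields

$$v=\exp(\theta)\,q+O(\sqrt\epsilon),\qquad z=\bar z+(\exp\theta-1)\,q+O(\sqrt\epsilon). \tag{20}$$

The ray in (20) leaves the cube transversally, through a single new facet, at $\theta=\ln(1+\ell)<T_+$. Until then, it stays away from all other facets except $z_j=1$ and $z_i=1$. These properties are uniform on the compact set $\mathcal K$. In view of Step 3,

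$$\theta_1=\ln(1+\ell)+o(1)>T_-.$$

Moreover, at $\theta_1$ we have $1-|z_k|=\sigma^{-4}$, where $k$ is the struck index of $F(\bar z,\bar p)$.

*Step 5 (the solution detaches from the current facet).* If $P_j(T_-/2)\ge0$, then (16) gives

$$\int_0^{T_-/2}P_j\ge\frac{\epsilon T_-^2}{16A}=4b\epsilon,$$

contradicting (19). Hence $P_j(T_-/2)<0$, and (16) gives $P_j\le-\epsilon(\theta-T_-/2)/(2A)$ afterwards. By (15), (17) and Step 2, at $\theta_1$ we have

$$4b\epsilon-O(\epsilon^2)\le1-z_j\le C\epsilon,\qquad -C\epsilon\le p_j\le-\epsilon.$$

So (13) holds with $j$ as the new trailing index.

Now round $z_j$ and $z_k$ to $\pm1$, and $p_j$ to zero. By (20), the result is an impact in the same piece as $F(\bar z,\bar p)$ and within $o(1)$ of it. Since $F(\mathcal K)$ is a compact subset of $\operatorname{int}\mathcal K$, this impact lies in $\mathcal K$. The claim follows.

By iteration, $(w,p)$ remains bounded as $\sigma\to\infty$. Thus $x_1\to0$ and $e\to0$ as $t\to t^*$, so $t_{\max}=t^*$.

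In each step, $P_j$ falls from above a fixed positive constant to below zero. By (14), $\int\lambda_j$ is then bounded below by a positive constant. Hence $\|s_2\|\ge1/(C\sigma\tau)$ at some time in each step, and $x_3=s_2+O(1)$ is unbounded. For $r=2$, this is the input. For $r\ge3$, a bounded input would keep the states of the chain bounded, so $u$ is unbounded in this case too.

**Phase III (entering the trap).** Let all $f_i=0$. Put $X=\|x_1\|$, $Y=\|(x_2,\dots,x_r)\|$, and

$$\omega=\tau^{-5/4}X+Y,\qquad |x|_t=X+\tau^{1/2}Y.$$

On $[0,t^*)$, the value $e(t,0)$ is comparable to $\tau$, so $\gamma(e(t,0))=O(\tau^{-5/4})$. For small $\omega$, uniformly in $t$,

$$s_1=\gamma(e(t,0))\,\nabla^2e(t,0)\,x_1+O(\omega^2).$$

The input is a smooth function of $(s_1,x_2,\dots,x_r)$ near zero and vanishes there. Thus $u=U(t)x+O(\omega^2)$, where $U(t)x=O(\omega)$ is the linearized input. Both the linearized solutions and, while $\omega$ is small, the nonlinear solutions satisfy

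$$\frac d{dt}|x|_t\le CY+C\tau^{1/2}\omega\le C\tau^{-3/4}|x|_t. \tag{21}$$

Since $\tau^{-3/4}$ is integrable, $|x|_t$ grows by at most a fixed factor.

For the linearized system, $\|\dot x_1\|\le C\tau^{-1/2}|x|_t$, so $x_1$ has a limit at $t^*$. The solution that equals $(a,0,\dots,0)$ at time $t$ has limit $a+O(\sqrt\tau\,\|a\|)$. For small $\tau$, this map of $a$ is invertible. Since the linearized flow from $0$ to $t$ is invertible as well, (i) follows.

Now let $x(0)=\varrho\xi$ with $\xi\in E$. Put $\tau_0=\varrho^{2/3}$, and let $\sigma_0$ be the corresponding value of $\sigma$. All estimates below are uniform in $\xi$ as $\varrho\to0$.

For $\tau\ge\tau_0$, (21) gives $|x|_t=O(\varrho)$ and $\omega=O(\varrho^{1/6})$. So $\omega$ does remain small, and the solution exists up to $\tau_0$. Its difference from the linearized solution satisfies (21) with the additional term $C\tau^{1/2}\omega^2\le C\tau^{-3/4}\varrho^{7/6}$. Consequently, at $\tau=\tau_0$,

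$$\Theta_*^{-1}Hx_1=\varrho\,(L\xi+o(1)),\qquad x_2=O(\tau_0),\qquad w,z=o(1).$$

Continue the solution as long as $\|w\|_\infty\le2$ and $1-\|z\|_\infty\ge\sigma^{-4}$. By (12), $\dot x_2=O(\sigma^5)$. Hence $x_2=O(\tau_0\sigma_0^5)$, and $x_1$ changes by $O(\tau_0^2\sigma_0^5)=o(\varrho)$. Therefore

$$w=\frac{\kappa\sigma\varrho}{\tau}\,\big(L\xi+o(1)\big).$$

Since $\|L\xi\|$ is bounded away from zero on $E$, the bound on $w$ forces $\tau\ge\varrho$. Thus $\sigma=O(\sigma_0)$ and $p=w+o(1)$. By Phase I, the solution exists throughout this stage and $z=w+o(1)$, so $\|w\|_\infty$ does not reach $2$. The stage therefore ends with $1-\|z\|_\infty=\sigma^{-4}$. At that time, both $z$ and $p$ are within $o(1)$ of

$$L\xi/\|L\xi\|_\infty\in\mathcal C.$$

For small $\varrho$, the solution thus follows $\mathcal K$ at an arbitrarily large $\sigma$, through a facet impact in $\operatorname{int}\mathcal K$, and Phase II applies.

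Finally, (11) and (12) give $\bar z_jz_j'=1+o(1)$ at that time, so the level $\bar z_jz_j=1-\sigma^{-4}$ is crossed transversally. On a compact time interval, solutions depend continuously on the initial state and on additive perturbations that are small in the supremum norm. Hence all solutions with nearby initial states and sufficiently small $f_2,\dots,f_r$ also follow $\mathcal K$ at a nearby time. Phase II applies to them as well, which proves (ii) and (iii). ∎
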